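\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,mathptmx,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{Iv}{Ivanov's Theorem}
\newtheorem*{GP}{Grigoriev--Pasechnik Theorem}
\newtheorem*{MS}{Motzkin--Straus Theorem}
\newtheorem*{Lu}{Generalized L\"uroth Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\CC}{\mathbb C}
\newcommand{\intC}{{\rm int}(C)}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Recognizing Pseudoconvex Cubic Vector Functions over Cones: a Threshold at Four Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanov characterized the pseudoconvex vector functions over a cone by two global conditions: quasiconvexity, and weak global minimality of all critical points. We determine, for polynomial functions on $\R^s$, when this criterion can be improved to an efficient test. The ordering cone $C\subset\R^n$ is fixed, closed, convex and pointed, with nonempty interior.

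For every such cone with $n\ge 4$, we prove that pseudoconvexity and quasiconvexity of cubic functions are NP-hard to decide. This holds even for functions which are pseudoconvex near every point and for which every point is a weak local minimizer.

For semialgebraic cones defined over the rationals, the bound is sharp unless ${\rm P}={\rm NP}$. We decide both properties in polynomial time for cubic functions if $n\le 3$, and for every fixed $n$ if some point is known not to be a weak global minimizer. Together with known results, this settles the complexity for every degree bound and every such cone. We also classify the recognition of Fritz John pseudoconvex and pseudoinvex problems.

2020 {\it Mathematics Subject Classification:} 90C29; \quad 90C26; \quad 90C60; \quad 26B25

{\it Key words and phrases:} vector optimization; ordering cones; pseudoconvex and quasiconvex vector functions; cubic polynomials; computational complexity
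\end{abstract}

\section{Introduction}
A sufficient optimality condition can be applied only after its convexity hypothesis has been verified. For scalar functions a basic tool is the theorem of Crouzeix and Ferland \cite{cro82}: a differentiable quasiconvex function on an open convex set is pseudoconvex exactly when it has a local minimum at each stationary point. Ivanov \cite{iva14} obtained a version for vector functions ordered by an arbitrary cone, in which the critical points are required to be weak global minimizers. He also introduced and characterized Fritz John (FJ) pseudoconvex and pseudoinvex problems with cone constraints. All these criteria involve pairs of distant points. One may ask whether they can be made local, or at least replaced by efficient tests when the data are polynomials.

The scalar case is well understood. Ahmadi, Olshevsky, Parrilo and Tsitsiklis \cite{aopt13} proved that pseudoconvexity and quasiconvexity on $\R^s$ are NP-hard to decide for quartic polynomials, and decidable in polynomial time for polynomials of degree at most three. Their lower bound passes at once to vector functions. For a fixed number of quadratic objectives one can use the algorithms of Barvinok \cite{bar93} and of Grigoriev and Pasechnik \cite{gp05}. This leaves degree three, where we know of no earlier result for vector functions.

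In this paper we show that the answer in degree three depends on the number of objectives, and not on the shape of the cone. Let $C\subset\R^n$ be a fixed closed convex pointed cone with nonempty interior, defined by polynomial inequalities with rational coefficients. The Paretian and Lorentz cones are examples. Deciding pseudoconvexity, or quasiconvexity, of $f:\R^s\to\R^n$ has the following complexity.
\begin{center}
\begin{tabular}{c|ccc}
 & degree $\le 2$ & degree $\le 3$ & degree $\le d$, $d\ge 4$\\ \hline
$n\le 3$ & polynomial & {\bf polynomial} & NP-hard\\
$n\ge 4$ & polynomial & {\bf NP-hard} & NP-hard
\end{tabular}
\end{center}
Our main contribution is the middle column, where the case $n=1$ is due to \cite{aopt13}. The hard instances are pseudoconvex on every ball of diameter one, so they satisfy every local necessary condition. They are degenerate: those which are pseudoconvex have no two strictly comparable values. We prove that this feature is unavoidable unless ${\rm P}={\rm NP}$.

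The reduction starts from Nesterov's encoding of the clique number by a cubic form \cite{nes03}. We use that form to decide whether two sheets of a cusp surface meet. The algorithm rests on a structure theorem for quasiconvex cubic vector functions. It takes the place of the fact \cite{aopt13} that a quasiconvex scalar polynomial of odd degree is a function of one linear form. The last step of its proof is a tangent space argument known from the theory of tensor ranks \cite{akz21,cm22}.

The sections are arranged as follows. Section \ref{s1} contains definitions and auxiliary results. In Section \ref{s2} we show that local minimality suffices in Ivanov's criterion for analytic functions, but not for smooth ones. The analytic case is used in both main proofs. Section \ref{s3} gives the lower bound and Section \ref{s4} the matching algorithms. Section \ref{s5} treats problems with cone constraints.

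\section{Preliminaries}\label{s1}
We call a cone {\it proper} if it is closed, convex and pointed and has nonempty interior. Throughout, $C\subset\R^n$ is a proper cone. Its positive polar $C^*$ is then proper too. We write $a\prec b$ for $b-a\in\intC$. A vector $a\in C$ lies in $\intC$ if and only if $\lambda\cdot a>0$ for all $\lambda\in C^*\setminus\{0\}$. The Jacobian matrix of $f$ is $Jf(x)$ and its second derivative is $f''(x)[\cdot,\cdot]$.

\begin{definition}[\cite{cam05,iva14}]
Let $X\subset\R^s$ be open and convex. A differentiable function $f:X\to\R^n$ is quasiconvex if
\[
f(y)\prec f(x)\quad\Rightarrow\quad Jf(x)(y-x)\in -C
\]
for all $x,y\in X$. It is pseudoconvex if the same holds with $-\intC$ in place of $-C$.
\end{definition}

For $C=\R_+$ these are the usual scalar notions.

\begin{definition}
A point $x$ is dominated if $f(y)\prec f(x)$ for some $y\in X$. Otherwise it is a weak global minimizer. It is a weak local minimizer if some neighbourhood of $x$ contains no such $y$. It is critical if $\lambda\cdot Jf(x)=0$ for some $\lambda\in C^*\setminus\{0\}$.
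\end{definition}

Every weak local minimizer is critical. A function without dominated points is pseudoconvex, and a pseudoconvex function is quasiconvex.

\begin{Iv}[{\cite[Theorem 1]{iva14}}]
Let $f$ be quasiconvex. Then pseudoconvexity of $f$ is equivalent to the absence of dominated critical points.
\end{Iv}

In the complexity statements $X=\R^s$, and the cones and the degree bound are fixed. The input is the full list of rational coefficients, and $s$ varies. A {\it cubic function} is a polynomial vector function of degree at most three. Its {\it cubic part} is its homogeneous part of degree three. A set is {\it semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. For cones, and for the set $\Omega$ below, we require these polynomials to have rational coefficients. A first-order sentence of fixed shape with rational parameters can be decided in polynomial time, since its quantifiers can be eliminated in advance \cite{mar02}.

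We use three more known results.

\begin{GP}[\cite{gp05}]
Fix a rational polynomial $\Pi$ in $k$ variables. Given rational polynomials $q_1,\dots,q_k$ of degree at most two in any number of variables, one can decide in polynomial time whether $\Pi(q_1(x),\dots,q_k(x))$ has a real zero.
\end{GP}

\begin{MS}[\cite{ms65}]
For a graph with edge set $E$ and clique number $\omega$, the maximum of $\sum_{ij\in E}z_iz_j$ over the standard simplex is $(1-1/\omega)/2$.
\end{MS}

\begin{Lu}[{\cite[Chapter 1]{sch00}}]
Every field between $\CC$ and $\CC(x_1,\dots,x_s)$ of transcendence degree one over $\CC$ is generated over $\CC$ by one element.
\end{Lu}

\begin{lemma}\label{quad}
Fix a semialgebraic set $\Omega\subset\R^k$. Given rational polynomials $q_1,\dots,q_k$ of degree at most two, one can decide in polynomial time whether $(q_1(x),\dots,q_k(x))\in\Omega$ for some $x$.
\end{lemma}
\begin{proof}
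Write $\Omega$ as a union of solution sets of systems of equations and strict inequalities. Replace each inequality $u>0$ by $u\zeta^2=1$ with a new variable $\zeta$. Express conjunctions by sums of squares and disjunctions by products. Add the new variables to the list $q_1,\dots,q_k$ and apply the Grigoriev--Pasechnik theorem.
\end{proof}

For a real cubic form $P$ put $\norm{P}=\max_{|w|=1}P(w)$, where $|\cdot|$ is the Euclidean norm. The next lemma is Nesterov's reduction \cite{nes03} with an explicit gap.

\begin{lemma}\label{gap}
Given a rational cubic form $P$ in at least two variables and a rational $\beta\in(0,1/2]$, it is NP-hard to distinguish $\norm{P}\le 1$ from $\norm{P}\ge 1+2\beta$.
\end{lemma}
\begin{proof}
Take a graph with at least one edge and an integer $k\ge 2$. Put
\[
P_0(u,y)=\sum_{ij\in E}y_{ij}u_iu_j,\qquad N_j=\sqrt{\tfrac{2}{27}(1-1/j)}.
\]
The Cauchy--Schwarz inequality and the Motzkin--Straus theorem show that the maximum of $P_0$ for given $|u|$ and $|y|$ is $|y||u|^2\sqrt{(1-1/\omega)/2}$. Hence $\norm{P_0}=N_\omega$.

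Let $\beta=1/(16k^2)$. Then $N_{k+1}/N_k\ge\sqrt{1+16\beta}\ge 1+4\beta$. Let $c$ be the largest integer multiple of $\beta$ with $cN_k\le 1$, and put $P=cP_0$. If $\omega\le k$, then $\norm{P}\le 1$. If $\omega>k$, then $\norm{P}\ge(1/N_k-\beta)N_{k+1}\ge 1+2\beta$.
\end{proof}

For a cubic form $F$, the Hessian $F''(\xi)$ is linear in $\xi$. The expression $F''(\xi)[u,v]$ is symmetric in $\xi,u,v$, and $F''(v)[v,v]=6F(v)$.

\begin{lemma}\label{slice}
For every fixed $k\ge 0$ there are a constant $c(k)$ and a polynomial time algorithm with the following property. Given a rational cubic form $F$, it either finds a rational subspace of codimension at most $c(k)$ on which $F$ vanishes, or correctly reports that $F$ vanishes on no complex subspace of codimension at most $k$.
\end{lemma}
\begin{proof}
We use induction, with $c(0)=0$ and $c(k)=c(k-1)+2k(k+1)$. The case $k=0$ is trivial. Let $k\ge 1$. If the linear map $\xi\mapsto F''(\xi)$ has rank at most $k$, return its kernel. Otherwise choose $k+1$ coordinate vectors on whose complex span $\Xi$ this map is injective. Put
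\[
\Xi_0={\rm span}\{\xi\in\Xi\mid {\rm rank}\,F''(\xi)\le 2k\},\qquad
N=\bigcap_{\xi\in\Xi_0}\ker F''(\xi).
\]
The codimension of $N$ is at most $2k(k+1)$.

We can compute $N$ in polynomial time. Indeed, there are polynomially many minors of order $2k+1$ of $F''(\xi)$, $\xi\in\Xi$. They are forms of fixed degree in $k+1$ variables, so a basis of their span has boundedly many coefficients. The reduced echelon basis of $\Xi_0$ is a function of these coefficients which is first-order definable in the field $\CC$. Such a function is piecewise rational with rational coefficients \cite[Section 3.2]{mar02}, and it depends only on $k$. Thus $\Xi_0$ and $N$ have rational bases computable in polynomial time.

Suppose that $F$ vanishes on a complex subspace $V$ of codimension at most $k$. Choose $0\ne\xi\in V\cap\Xi$. The bilinear form $F''(\xi)$ is nonzero, and it vanishes on $V\times V$ by polarization. Its rank is therefore at most $2k$, and its kernel contains $N$. So it vanishes on $(V+N)\times(V+N)$, which gives $V+N\ne\CC^s$. Hence $V\cap N$ has codimension at most $k-1$ in $N$. It is therefore correct to return the answer of the algorithm for $k-1$ applied to $F|_N$.
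\end{proof}

\section{Local minimizers of quasiconvex vector functions}\label{s2}
We first settle whether local minimality suffices in Ivanov's theorem, as it does in the scalar theorem of \cite{cro82}.

\begin{theorem}\label{local}
Let $f:X\to\R^n$ be real analytic and quasiconvex. Then no dominated point is a weak local minimizer. Consequently, $f$ is pseudoconvex if and only if all its critical points are weak local minimizers.
\end{theorem}
\begin{proof}
Let $f(y)\prec f(x)$ and put $\varphi(t)=f(x+t(y-x))$. Take any $\delta\in(0,1)$ so small that $\varphi(1)\prec\varphi(t)$ on $[0,\delta]$. Quasiconvexity gives $\varphi'(t)\in -C$ on $[0,\delta]$, so $\varphi(0)-\varphi(\delta)\in C$.

Suppose that this vector is not in $\intC$. Then $\lambda\cdot\varphi(0)=\lambda\cdot\varphi(\delta)$ for some $\lambda\in C^*\setminus\{0\}$. The function $\lambda\cdot\varphi$ is nonincreasing on $[0,\delta]$, hence constant there. By analyticity it is constant on $[0,1]$, which contradicts $\varphi(1)\prec\varphi(0)$. Thus $\varphi(\delta)\prec\varphi(0)$ for all small $\delta>0$. The second claim follows from Ivanov's theorem.
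\end{proof}

For every proper cone with $n\ge 2$, both claims fail in the class $C^\infty$.

\begin{example}
Choose boundary vectors $a,b$ of $C$ with $a+b\in\intC$. Let $\theta(t)=e^{-1/t}$ for $t>0$ and $\theta(t)=0$ otherwise. Put $f(t)=\theta(t)a-\theta(-t)b$. Then $f(y)\prec f(x)$ holds exactly when $y<0<x$. Hence every point is a weak local minimizer. Since $f'(x)$ lies on the boundary of $C$, the function is quasiconvex and not pseudoconvex.
\end{example}

\section{Cubic functions with four or more objectives}\label{s3}
Let $P$ be a cubic form on $\R^r$, $r\ge 2$, and let $0<\beta\le 1/2$. For $x=(t,w)\in\R\times\R^r$ define
\begin{equation}\label{h}
h_1=1+2\beta|w|^2-(1+\beta)t^2,\qquad h_2=t^3+th_1,\qquad h_3=t^3+t+2P(w).
\end{equation}
The point $(t,h_1,h_2)$ lies on a cusp surface and avoids its folds. So $h_1$ and $h_2$ determine $t$ locally, but not globally. Whether $h_3$ separates the two overlapping sheets depends on $\norm{P}$.

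\begin{lemma}\label{cusp}
Consider pairs of points $x=(\sigma+\delta,w)$ and $x'=(\sigma-\delta,w')$ with $\delta>0$, and put $\Delta_i=h_i(x)-h_i(x')$.
\begin{itemize}
\item[\rm (a)] If some pair satisfies $|\Delta_i|\le\delta$ for $i=1,2,3$, then $2\delta>1$ and $\norm{P}>1$.
\item[\rm (b)] If $\norm{P}\ge 1+2\beta$, then some pair satisfies $\Delta_1=\Delta_2=\Delta_3=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $R=|w|^2+|w'|^2$. Expanding (\ref{h}), we obtain
\begin{align}
\Delta_1&=2\beta(|w|^2-|w'|^2)-4(1+\beta)\sigma\delta,\label{d1}\\
\Delta_2-\sigma\Delta_1&=2\delta\,[1+(2-\beta)\sigma^2+\beta(R-\delta^2)],\label{d2}\\
\Delta_3&=2\delta(3\sigma^2+\delta^2+1)+2P(w)-2P(w').\label{d3}
\end{align}

(a) By the hypothesis, the bracket in (\ref{d2}) is at most $(1+|\sigma|)/2$. Since $|\sigma|/2\le\sigma^2+1/16$, we get $\beta(\delta^2-R)\ge 7/16$. Hence $2\delta>1$ and $R<\delta^2$. If $\norm{P}\le 1$, then
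\[
|P(w)-P(w')|\le|w|^3+|w'|^3\le R^{3/2}\le\delta^3.
\]
Now (\ref{d3}) gives $\Delta_3\ge 2\delta$, a contradiction.

(b) For $\delta>\beta^{-1/2}$ define positive numbers $\sigma$ and $\rho$ by
\[
1+(2-\beta)\sigma^2+2(1+\beta)\sigma\delta=\beta\delta^2,\qquad
\beta\rho^2=2(1+\beta)\sigma\delta.
\]
Take $w'=0$ and $w=\rho u$ with $|u|=1$. Then $\Delta_1=\Delta_2=0$ by (\ref{d1}) and (\ref{d2}). The equation $\Delta_3=0$ reads
\begin{equation}\label{need}
P(u)=-\delta(3\sigma^2+\delta^2+1)/\rho^3.
\end{equation}
We have $\sigma\le\beta\delta/2$, and therefore
\[
\rho^2=\delta^2-\frac{1+(2-\beta)\sigma^2}{\beta}\ge(1-\beta/2)\delta^2-\frac1\beta.
\]
As $\delta\to\infty$, the upper limit of the absolute value of the right side of (\ref{need}) is at most
\[
\frac{1+3\beta^2/4}{(1-\beta/2)^{3/2}}\le\frac{1+3\beta^2/4}{1-3\beta/4}<1+2\beta.
\]
The last inequality uses $\beta\le 1/2$. The unit sphere is connected and $P$ is odd, so $P(u)$ takes every value in $[-\norm{P},\norm{P}]$. Thus (\ref{need}) has a solution for large $\delta$.
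\end{proof}

\begin{theorem}\label{hard}
Let $C\subset\R^n$ be any proper cone with $n\ge 4$. Each of the following properties of a cubic function $f:\R^s\to\R^n$ is NP-hard to decide:
\begin{itemize}
\item[\rm (i)] $f$ is pseudoconvex;
\item[\rm (ii)] $f$ is quasiconvex;
\item[\rm (iii)] every critical point of $f$ is a weak global minimizer.
\end{itemize}
This remains true for functions which are pseudoconvex on every open ball of diameter one and for which every point is a weak local minimizer.
\end{theorem}
\begin{proof}
Fix rational vectors $e\in\intC$ and $\lambda\in{\rm int}(C^*)$. Since $n\ge 4$, there are linearly independent rational vectors $a_1,a_2,a_3$ orthogonal to $\lambda$. The section $\{a\in C\mid\lambda\cdot a=\lambda\cdot e\}$ is bounded. After multiplying the $a_i$ by a large integer, we therefore have
\begin{equation}\label{box}
e+\xi_1a_1+\xi_2a_2+\xi_3a_3\in C\quad\Rightarrow\quad|\xi_i|\le 1/2,\quad i=1,2,3.
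\end{equation}
These choices depend only on $C$. Given $P$ and $\beta$ as in Lemma \ref{gap}, put
\[
f(t,w)=te+h_1a_1+h_2a_2+h_3a_3.
\]

Suppose that $f(x')\prec f(x)$, where $x=(\sigma+\delta,w)$ and $x'=(\sigma-\delta,w')$. Then $2\delta e+\sum\Delta_ia_i\in\intC$. Multiplying by $\lambda$, we get $\delta>0$, and (\ref{box}) gives $|\Delta_i|\le\delta$. By Lemma \ref{cusp}(a), $|x-x'|>1$ and $\norm{P}>1$. The first inequality proves the two local properties in the statement. In particular, every point is critical.

The second inequality shows that $f$ has no dominated point if $\norm{P}\le 1$. In that case (i), (ii) and (iii) hold.

If $\norm{P}\ge 1+2\beta$, Lemma \ref{cusp}(b) gives a pair with $f(x)-f(x')=2\delta e\in\intC$. Then $x$ is a dominated weak local minimizer, so (iii) fails. By Theorem \ref{local}, (ii) fails, and hence so does (i). Lemma \ref{gap} completes the proof.
\end{proof}

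\section{Polynomial time tests for cubic functions}\label{s4}
We now show that four objectives are needed in Theorem \ref{hard}. The first step holds for any number of objectives.

\begin{theorem}\label{structure}
Let $f:\R^s\to\R^n$ be a quasiconvex cubic function which has a dominated point. Then the cubic part of each component of $f$ vanishes on a subspace of codimension at most $6n$.
\end{theorem}
\begin{proof}
We may assume that $s>6n$. Let $D$ be the nonempty open set of dominated points. Let $D_0$ be its dense open subset on which $Jf$ has maximal rank. We first prove that
\begin{equation}\label{fibre}
f''(x)[v,v]\in C\quad\textrm{for all}\quad x\in D_0,\; v\in\ker Jf(x).
\end{equation}
The constant rank theorem gives a smooth curve $y(\tau)$ with $y(0)=x$, $y'(0)=v$ and $f(y(\tau))=f(x)$. Each $y(\tau)$ is dominated. By Theorem \ref{local}, it is a limit of points $z$ with $f(z)\prec f(y(\tau))=f(x)$. Quasiconvexity and closedness of $C$ give $Jf(x)(y(\tau)-x)\in -C$. Dividing by $\tau^2$ and letting $\tau\to 0$, we obtain $Jf(x)y''(0)\in -C$. Since $Jf(x)y''(0)+f''(x)[v,v]=0$, this proves (\ref{fibre}).

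By compactness of the Grassmannian, for every $x\in D$ there is a subspace of codimension $n$ on which $f''(x)[v,v]\in C$.

Fix $x\in D_0$. Let $P$ be the cubic part of $f$, and put
\[
Z=\{\xi\in\R^s\mid Jf(x)\xi=0,\; P(\xi)=0\}.
\]
For $\xi\in Z$, Taylor's formula and (\ref{fibre}) give
\[
f(x+\tau\xi)=f(x)+\tfrac12\tau^2f''(x)[\xi,\xi]\in f(x)+C.
\]
So the whole line $x+\R\xi$ lies in $D$. On it, $f''(x+\tau\xi)=f''(x)+\tau P''(\xi)$. Divide by $|\tau|$ and let $\tau\to\pm\infty$ along suitable sequences. We obtain subspaces $V_+$ and $V_-$ of codimension $n$ such that $\pm P''(\xi)[v,v]\in C$ on $V_\pm$. Since $C$ is pointed, $P''(\xi)[v,v]=0$ on $V_+\cap V_-$, which has codimension at most $2n$. Thus every component $F$ of $P$ satisfies
\begin{equation}\label{rank}
{\rm rank}\,F''(\xi)\le 4n\quad\textrm{for all}\quad\xi\in Z.
\end{equation}

The real algebraic cone $Z$ is the zero set of an odd map into $\R^{2n}$. By the Borsuk--Ulam theorem, it contains a nonzero vector of every subspace of dimension $2n+1$. A real algebraic cone of dimension less than $s-2n$ meets a generic subspace of that dimension only at the origin. Hence $Z$ contains a smooth manifold $M$ of dimension at least $s-2n$.

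Choose $\xi\in M$ at which the rank of $F''$ is largest on $M$, and put $N=\ker F''(\xi)$. By (\ref{rank}), the subspace $N\cap T_\xi M$ has codimension at most $6n$. Let $v\ne 0$ belong to it, and take a curve $\xi(\tau)=\xi+\tau v+O(\tau^2)$ in $M$. In a basis consisting of a basis of $N^\perp$ and $v$, the restriction of $F''(\xi(\tau))$ to $N^\perp\oplus\R v$ has determinant
\[
6\tau F(v)\det\bigl(F''(\xi)|_{N^\perp}\bigr)+O(\tau^2).
\]
This vanishes identically by maximality of the rank, while $F''(\xi)|_{N^\perp}$ is nonsingular. Therefore $F(v)=0$.
\end{proof}

If a cubic part vanishes on no such subspace, it only remains to decide whether a dominated point exists. For $n\le 3$ the next lemma makes this possible. It shows that the construction (\ref{h}) has no analogue with three components.

\begin{lemma}\label{dependent}
Let $U$ be a complex vector space of polynomials of degree at most three without constant terms, with $\dim U\le 3$. Suppose that the cubic part $F$ of some element of $U$ is nonzero and irreducible over $\CC$. If a basis of $U$ is algebraically dependent, then $\dim U=3$ and some two-dimensional subspace of $U$ consists of polynomials in one linear form.
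\end{lemma}
\begin{proof}
Let $B$ be the ring of polynomials which are algebraic over the field $\CC(U)$. Let $E$ be the field generated by the quotients of leading forms of elements of $B$ of equal degree. Polynomials with algebraically independent leading forms are algebraically independent. Moreover, $F$ is transcendental over $E$, whose elements are homogeneous of degree zero. Hence
\[
1+{\rm trdeg}\,E\le{\rm trdeg}\,\CC(U)\le\dim U-1\le 2.
\]
In particular $\dim U\ge 2$. So some element of $U$ has a leading form $H$, of degree $i\in\{1,2,3\}$, which is not divisible by $F$. The element $F^i/H^3$ of $E$ is nonconstant. Therefore ${\rm trdeg}\,E=1$ and $\dim U=3$.

By the generalized L\"uroth theorem, $E=\CC(u/v)$ for coprime forms $u,v$ of a common degree $k$. Nonproportional members of the pencil ${\rm span}(u,v)$ are coprime. Thus the numerator and the denominator of a nonconstant element of $E$, in lowest terms, are products of members of the pencil. Applying this to $F^i/H^3$, we see that $F$ divides a nonzero member. Hence $k\ge 3$, and
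\begin{equation}\label{star}
\textrm{an element of $E$ which is a quotient of forms of degree $\le 2$ is constant.}
\end{equation}
We note one consequence. If a nonzero linear form $\ell$ lies in $B$, then every element of $B$ of degree at most two is a polynomial in $\ell$. Indeed, its leading form is a multiple of a power of $\ell$ by (\ref{star}), and we can subtract that form and repeat.

Let $W$ be the space of cubic parts of elements of $U$. Suppose first that $\dim W=1$. The elements of $U$ of degree at most two then form a two-dimensional space. Their quadratic parts are proportional by (\ref{star}), so this space contains a nonzero linear form. The consequence above proves the claim.

Now let $\dim W\ge 2$. For $G\in W$ not proportional to $F$, the quotient $G/F\in E$ is in lowest terms. Hence $k=3$ and $W$ is the pencil. So $\dim W=2$, and $U$ contains an element $g$ of degree $j\in\{1,2\}$. Let $G$ be its leading form. Since $G^3/F^j\in E$ is in lowest terms, $G^3$ is a product of $j$ members of $W$. These cannot be two nonproportional members: being coprime, they would both be cubes of linear forms, and $F$ would be reducible. It follows that $G=\ell^j$ and $\ell^3\in W$ for some linear form $\ell$. Choose $h\in U$ with cubic part $\ell^3$.

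If $g$ is a polynomial in $\ell$, then $\ell\in B$. So $h-\ell^3$ is a polynomial in $\ell$, and ${\rm span}(g,h)$ is the required subspace.

Otherwise we can write
\[
g=\ell^2+2y,\qquad h=\ell^3+3\ell y+q+z,
\]
where $y,z$ are linear forms, $y$ is not a multiple of $\ell$, and $q$ is a quadratic form. The polynomial $h^2-g^3$ has degree at most five, and its part of degree five is $2\ell^3q$. The leading form of $gh$ is $\ell^5$, so $q=c\ell^2$ by (\ref{star}). Replacing $h$ by $h-cg$, we may assume that $q=0$. Then $h^2-g^3$ has leading form $\ell^2(2\ell z-3y^2)$. Its quotient by the leading form $\ell^4$ of $g^2$ is nonconstant, which contradicts (\ref{star}).
\end{proof}

\begin{theorem}\label{easy}
Fix a proper semialgebraic cone $C\subset\R^n$. Pseudoconvexity and quasiconvexity of a polynomial function $f:\R^s\to\R^n$ can be decided in polynomial time in each of the following cases:
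\begin{itemize}
\item[\rm (a)] $f$ has degree at most two;
\item[\rm (b)] $f$ is cubic and is known to have a dominated point;
\item[\rm (c)] $f$ is cubic and $n\le 3$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Lemma \ref{slice} with $k=6n$ to the cubic part $F_i$ of each component $f_i$. Suppose that a subspace is found for every $i$, as always happens in case (a). Linear changes of variables then give representations
\[
f_i=q_{i0}+\sum_{j=1}^{c(6n)}\ell_{ij}q_{ij}
\]
with rational linear forms $\ell_{ij}$ and rational polynomials $q_{ij}$ of degree at most two. Let $q$ range over these linear forms and polynomials. The expressions $q(x)$, $q(y)$ and $\nabla q(x)(y-x)$ are boundedly many polynomials of degree at most two in $(x,y)$. The vectors $f(x)-f(y)$ and $Jf(x)(y-x)$ are fixed polynomial functions of them. So Lemma \ref{quad} decides whether some pair $(x,y)$ violates pseudoconvexity, and likewise for quasiconvexity.

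Otherwise some $F_i$, say $F_1$, vanishes on no complex subspace of codimension at most $6n$. If $f$ has a dominated point, it has neither property, by Theorem \ref{structure}. If it has no dominated point, it has both. This proves (b).

For (c) we must decide whether a dominated point exists. The form $F_1$ has no complex linear factor, so it is irreducible. Let $U$ be the complex span of the polynomials $f_i-f_i(0)$. Let $L\subset\R^n$ be the span of the coefficient vectors of $f-f(0)$. Then $\dim L=\dim U$ and $f(\R^s)\subset f(0)+L$.

Call $f$ {\it cylindrical} if $\dim U=3$ and a two-dimensional subspace $U_0\subset U$ consists of polynomials in one linear form $\ell$. Such a $U_0$ contains a nonzero element of degree at most two. It contains all such elements of $U$, because $F_1$ is not a multiple of $\ell^3$. So the property can be tested by linear algebra. Choose a nonzero rational element of $U$ of degree at most two, if there is one. Take for $\ell$ a nonzero value of its differential at a rational point. Then compute the subspace of elements of $U$ whose derivatives along $\ker\ell$ vanish.

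If $f$ is cylindrical, this computation gives
\[
f(x)=f_1(x)a+\gamma(\ell(x))
\]
with a rational vector $a$ and a curve $\gamma$ given by rational polynomials of degree at most three. Since $F_1$ does not vanish on $\ker\ell$, each translate of $\ker\ell$ contains a line on which $f_1$ has degree three. On that line $f_1$ takes every real value. Hence $f(\R^s)=\R a+\gamma(\R)$. A dominated point exists if and only if $\tau a+\gamma(t)-\gamma(t')\in\intC$ for some real $\tau,t,t'$.

If $f$ is not cylindrical, a basis of $U$ is algebraically independent by Lemma \ref{dependent}. By the Jacobian criterion, $Jf$ has rank $\dim L$ at some real point. So $f(\R^s)$ contains a nonempty relatively open subset of $f(0)+L$. A dominated point exists if and only if $L\cap\intC\ne\emptyset$.

In both cases we have reached a sentence of fixed shape with rational parameters, and it can be decided in polynomial time.
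\end{proof}

\begin{corollary}
Fix a proper semialgebraic cone $C\subset\R^n$ and an integer $d$. For functions of degree at most $d$, pseudoconvexity and quasiconvexity are decidable in polynomial time if $d\le 2$, or if $d=3$ and $n\le 3$. In all other cases both problems are NP-hard.
\end{corollary}
\begin{proof}
By Theorems \ref{hard} and \ref{easy}, only $d\ge 4$ remains. Take a rational $e\in\intC$. The function $p(x)e$ is pseudoconvex, or quasiconvex, exactly when the scalar function $p$ is. For quartic $p$ both questions are NP-hard \cite{aopt13}.
\end{proof}

\begin{remark}
Convexity with respect to a fixed proper semialgebraic cone has no such threshold. It means that $f''(x)[v,v]\in C$ for all $x,v$. Since $C$ is pointed, the cubic part of a convex cubic function is zero, and Lemma \ref{quad} decides the remaining condition for every $n$.
\end{remark}

\section{FJ-pseudoconvex and FJ-pseudoinvex polynomial problems}\label{s5}
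Let $K\subset\R^m$ be a second proper cone. Consider the problem

\bigskip
$C$-minimize $f(x)$ subject to $g(x)\in -K$,\quad $x\in\R^s$.\hfill (P)
\bigskip

\noindent
For feasible $x$ put $M^*(x)=\{\mu\in K^*\mid\mu\cdot g(x)=0\}$, and let $M^{**}(x)$ be its positive polar. A feasible $x$ is a Fritz John point if $\lambda\cdot Jf(x)+\mu\cdot Jg(x)=0$ for some nonzero $(\lambda,\mu)\in C^*\times M^*(x)$.

\begin{definition}[\cite{iva14}]
Problem {\rm (P)} is FJ-pseudoinvex if, for all feasible $x,y$ with $f(y)\prec f(x)$, some $\eta\in\R^s$ satisfies
\[
Jf(x)\eta\in-\intC,\qquad Jg(x)\eta\in-{\rm int}(M^{**}(x)).
\]
It is FJ-pseudoconvex if one can always take $\eta=y-x$.
\end{definition}

By \cite[Theorem 4]{iva14}, (P) is FJ-pseudoinvex exactly when no Fritz John point is dominated by a feasible point. For these two classes the complexity depends on the degree alone. The first reduction below is an analogue, for a ball, of the result of Ahmadi and Hall \cite{ah20} on convexity of cubics over a box.

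\begin{theorem}
Fix proper cones $C$ and $K$. For cubic $f$ and $g$, FJ-pseudoconvexity and FJ-pseudoinvexity are NP-hard to decide. If the cones are semialgebraic and $f,g$ have degree at most two, both can be decided in polynomial time.
\end{theorem}
\begin{proof}
Fix rational $e\in\intC$ and $e'\in{\rm int}(K)$. Given $P$ as in Lemma \ref{gap}, put $x=(z,w)$ and
\[
h(w)=3|w|^2+P(w),\qquad f(x)=(z+h(w))e,\qquad g(x)=(|x|^2-1)e'.
\]
The feasible set is the unit ball. Banach's theorem on symmetric multilinear forms \cite{ban38} gives $|P''(w)[v,v]|\le 6\norm{P}|w||v|^2$.

Let $\norm{P}\le 1$. Then $z+h(w)$ is convex on the ball, which gives the condition on $Jf(x)(y-x)$. If $|x|<1$, then $M^{**}(x)=\R^m$. If $|x|=1$, then $M^{**}(x)=K$ and $x\cdot(y-x)<0$ for every feasible $y\ne x$. So (P) is FJ-pseudoconvex.

Let $\norm{P}>1$. Choose a unit vector $v$ with $P(v)=\norm{P}$, and put $w=-\theta v$ with $1/\norm{P}<\theta<1$. Then $\kappa:=-h''(w)[v,v]/4$ is positive. For small $\tau\ne 0$ the points
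\[
x=(0,w),\qquad y=(-\tau\nabla h(w)v+\kappa\tau^2,\;w+\tau v)
\]
are feasible, and $f(y)-f(x)=(-\kappa\tau^2+O(\tau^3))e\in-\intC$. But $Jf(x)(y-x)=\kappa\tau^2e$. So (P) is not FJ-pseudoconvex.

Next take $f=pe$ and $g\equiv-e'$, where $p$ has degree three. Since $p$ is unbounded below, (P) is FJ-pseudoinvex exactly when $p$ has no stationary point. Ahmadi and Zhang \cite{az22} proved that this is NP-hard to decide.

Finally, let the data have degree at most two. Violation of FJ-pseudoconvexity by a pair $(x,y)$ is a fixed semialgebraic condition on
\[
f(x),\quad f(y),\quad g(x),\quad g(y),\quad Jf(x)(y-x),\quad Jg(x)(y-x).
\]
The Fritz John equation can be written as $|\lambda\cdot Jf(x)+\mu\cdot Jg(x)|^2=0$. Hence being a Fritz John point is a fixed semialgebraic condition on $g(x)$ and the Gram matrix of the $n+m$ gradients at $x$. All these quantities have degree at most two in $(x,y)$, so Lemma \ref{quad} decides both properties.
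\end{proof}

The last example shows that the cone must be fixed in the polynomial time results. If the number of objectives is part of the input, then even quadratic functions over the Paretian cone are hard.

\begin{example}
Let $q$ be a quadratic form on $\R^s$, $C=\R^{s+1}_+$ and $f(x)=(x,q(x))$. If $q\ge 0$ on $\R^s_+$, then the identity
\[
\nabla q(x)(y-x)=q(y)-q(x)-q(x-y)
\]
shows that $f$ is pseudoconvex. Otherwise $q(v)<0$ for some $v$ with positive coordinates. For $x=v$ and $y=-2v$ we have $f(y)\prec f(x)$ and $\nabla q(x)(y-x)=-6q(v)>0$, so $f$ is not quasiconvex. Thus both properties are equivalent to copositivity of $q$, which is NP-hard to decide \cite{mk87}.
\end{example}

\begin{thebibliography}{99}
\bibitem{akz21} K. Adiprasito, D. Kazhdan, T. Ziegler, On the Schmidt and analytic ranks for trilinear forms, arXiv preprint, 2021.
\bibitem{ah20} A. A. Ahmadi, G. Hall, On the complexity of detecting convexity over a box, Math. Program. 182 (2020), 429--443.
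\bibitem{aopt13} A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, J. N. Tsitsiklis, NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Program. 137 (2013), 453--476.
\bibitem{az22} A. A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, Adv. Math. 397 (2022), 108119.
\bibitem{ban38} S. Banach, \"Uber homogene Polynome in $(L^2)$, Studia Math. 7 (1938), 36--44.
\bibitem{bar93} A. I. Barvinok, Feasibility testing for systems of real quadratic equations, Discrete Comput. Geom. 10 (1993), 1--13.
\bibitem{cam05} A. Cambini, L. Martein, Generalized convexity and optimality conditions in scalar and vector optimization, in: Handbook of Generalized Convexity and Generalized Monotonicity, Springer, 2005, 151--193.
\bibitem{cm22} A. Cohen, G. Moshkovitz, Structure vs. randomness for bilinear maps, Discrete Analysis, 2022.
\bibitem{cro82} J.-P. Crouzeix, J. A. Ferland, Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons, Math. Program. 23 (1982), 193--205.
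\bibitem{gp05} D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, Comput. Complexity 14 (2005), 20--52.
\bibitem{iva14} V. I. Ivanov, Optimality conditions with generalized convex vector problems over cones, arXiv preprint, August 2014.
\bibitem{mar02} D. Marker, Model Theory: An Introduction, Springer, 2002.
\bibitem{ms65} T. S. Motzkin, E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, Canad. J. Math. 17 (1965), 533--540.
\bibitem{mk87} K. G. Murty, S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, Math. Program. 39 (1987), 117--129.
\bibitem{nes03} Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.
\bibitem{sch00} A. Schinzel, Polynomials with Special Regard to Reducibility, Cambridge University Press, 2000.
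\end{thebibliography}

\end{document}
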